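# On the best decay rate of switched linear systems under restricted switching with a timing tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time switched systems whose $N$ subsystems are linear up to input and output injection. Switches follow a strongly connected graph, and dwell times lie in $[\delta,\Delta]$. We ask whether input/output-to-state stability (IOSS) can be ensured while every dwell time remains free in a window of prescribed width $\varepsilon$, the windows being fixed in advance. The relevant quantity is an optimal growth rate $\lambda_\varepsilon$ on the subspace that the outputs never see.

Our main result is that, for every $\varepsilon>0$ and arbitrary real matrices, periodic schedules with at most $n$ switches per period come within $C(1+\ln(\Delta/\varepsilon))\,n^{-2/(N(N+3))}$ of this rate. For rational data $C$ is computable, so $\lambda_\varepsilon$ can be computed to any accuracy. Under an observability condition, which always holds for small $\varepsilon$ and is automatic without outputs, a stabilizing class of signals exists if and only if $\lambda_\varepsilon<0$. A scalar filter is then a state-norm estimator. Thus existence can be decided whenever $\varepsilon>0$ and $\lambda_\varepsilon\ne0$. Both restrictions are needed: no algorithm approximates $\lambda_0$, and for $\varepsilon>0$ the inequality $\lambda_\varepsilon<0$ is undecidable.

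## 1. Introduction

IOSS is the property that allows the size of the state of a system to be bounded from its inputs and outputs. It is closely tied to the existence of state-norm estimators [1]. For a switched system, it depends on the switching signal. This signal is often restricted: some switches are forbidden, and dwell times are bounded from both sides. Dwell times also cannot be realized exactly, so a design has to work for a whole class of signals.

Müller and Liberzon [2] obtained IOSS and state-norm estimators under average dwell time switching. Kundu [3] treated restricted switching and found stabilizing classes in which each dwell time ranges over a subinterval of the admissible one; see also [4, 5]. These conditions are sufficient only. As noted in [3, Remarks 1 and 2], the analysis there needs a stable subsystem, and its failure does not show that no stabilizing class exists. We study this question of existence.

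For linear subsystems with exact timing, the best achievable rate is a lower spectral radius. That quantity cannot be approximated by any algorithm [6], and it is discontinuous in the matrices [7]. Methods for computing it rely on invariant cones or positivity [8, 9]. Kozyakin [10] characterized open-loop stabilizability against a disturbance by a minimax joint spectral radius, of which our $\lambda_\varepsilon$ is a continuous-time version. His formula is an infimum over horizons and gives upper bounds only. The related game in which the players see each other's moves is approximable under strict positivity [11]. The worst-case rate under dwell time bounds can be approximated [12], but that problem involves no choice by the designer.

We show that any prescribed positive tolerance makes the optimal rate computable, for every strongly connected graph and all rational matrices. No stability, positivity or irreducibility is assumed. Theorem 1 gives an a priori bound on the gap between short periodic schedules and arbitrary ones. To our knowledge, it is the first approximation theorem for optimal open-loop switching that covers all matrices. Theorem 2 converts it into a test for IOSS and state-norm estimation, for subsystems that are linear up to injection and under an observability condition. Theorem 3 shows that exact timing and the marginal case are beyond any algorithm.

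The reason is as follows. A long product of matrices may be small because of an exact cancellation that no short product reveals. With a positive tolerance, the matrices $e^{tA}$ allowed in one window span all polynomials in $A$. The worst-case timing can therefore undo a cancellation at a bounded cost per switch. When every cycle of the graph is irreducible, this gives a quasi-multiplicativity argument of the kind used by Feng [13]. In general a schedule can remain in different reducible subfamilies for arbitrarily long and unequal times. We then show that it splits into a bounded number of factors, all of which can be shortened by a common ratio with little loss. Factorization and rescaling were used in a similar spirit for min-plus automata by Colcombet and Daviaud [14], where cancellations do not occur.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_{[0,t]}$ is the essential supremum norm on $[0,t]$. For a set $\mathcal T$ of complex matrices, $\langle\mathcal T\rangle$ is the set of finite sums $\sum c_iT_i$ with $T_i\in\mathcal T$, $c_i\in\mathbb C$ and $\sum|c_i|\le1$. Products of sets are taken elementwise.

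## 2. Problem statement

We study the switched system
$$\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)),\qquad x(0)=x_0\in\mathbb R^d. \tag{1}$$
The input $v$ is measurable and locally essentially bounded. The switching signal $\sigma$ takes values in $\mathcal P=\{1,\dots,N\}$, $N\ge2$, and has switching instants $0=\tau_0<\tau_1<\cdots$. Estimates on solutions refer to their maximal intervals of existence.

We are given a set $E(\mathcal P)$ of pairs $(p,q)$ with $p\ne q$, and numbers $0<\delta<\Delta$. As in [3], $\sigma$ is *admissible* if $(\sigma(\tau_i),\sigma(\tau_{i+1}))\in E(\mathcal P)$ and $\tau_{i+1}-\tau_i\in[\delta,\Delta]$ for all $i$.

**Definition 1.** Let $\varepsilon\in[0,\Delta-\delta]$. A *letter* is a pair $(p,J)$, where $p\in\mathcal P$ is its *index* and its *window* $J\subseteq[\delta,\Delta]$ is a closed interval of length $\varepsilon$. A *schedule* is a sequence of letters $(p_1,J_1)(p_2,J_2)\cdots$ with $(p_i,p_{i+1})\in E(\mathcal P)$ for all $i$. A signal *follows* the schedule if $\sigma(\tau_{i-1})=p_i$ and $\tau_i-\tau_{i-1}\in J_i$ for all $i\ge1$. A class of admissible signals *has tolerance $\varepsilon$* if, for some schedule, it contains all signals that follow that schedule.

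The classes in [3] are of this kind, with one window for the stable subsystems and one for the unstable ones. Here the window may change at every switch, in an aperiodic way.

**Definition 2.** A class of signals is *stabilizing* if there are $\beta\in\mathcal{KL}$ and $\chi_1,\chi_2\in\mathcal K_\infty$ such that
$$\|x(t)\|\le\beta(\|x_0\|,t)+\chi_1(\|v\|_{[0,t]})+\chi_2(\|y\|_{[0,t]})$$
for all signals in the class and all $x_0,v,t$. A system $\dot z=g(z,v,y)$, with $g$ locally Lipschitz, is a *state-norm estimator* for the class if it is input-to-state stable (ISS) with respect to $(v,y)$ and there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that
$$\|x(t)\|\le\beta(\|x_0\|+\|z_0\|,t)+\chi(\|z(t)\|)$$
for all signals in the class and all $x_0,z_0,v,t$.

**Problem 1.** Given the subsystems, $E(\mathcal P)$, $\delta$, $\Delta$ and $\varepsilon$, determine whether there is a stabilizing class with tolerance $\varepsilon$, and find the best decay rate of such classes.

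**Problem 2.** When such a class exists, construct one together with a state-norm estimator whose rate is nearly the best.

## 3. Preliminaries

**Assumption 1.** The directed graph $(\mathcal P,E(\mathcal P))$ is strongly connected.

**Assumption 2.** $f_p(x,v)=A_px+\varphi_p(H_px,v)$ and $h_p(x)=H_px$, where $A_p,H_p$ are real matrices and $\varphi_p$ is locally Lipschitz with $\varphi_p(0,0)=0$.

All linear subsystems satisfy Assumption 2. We say that the *data are rational* if $\delta,\Delta,\varepsilon$ and the entries of all $A_p,H_p$ are rational.

A *word* $u$ is a nonempty finite sequence of letters whose consecutive indices form admissible switches. Its number of letters is $|u|$. It is *closed* if $uu$ is a word, and it then generates a periodic schedule. Under Assumption 1, any two words can be joined, and any word can be closed, by adding at most $N$ letters.

Let $W$ be the largest subspace of $\bigcap_p\ker H_p$ that is invariant under every $A_p$. Without outputs, $W=\mathbb R^d$. Let $\bar A_p$ be the restriction of $A_p$ to $W$. For $u=(p_1,J_1)\cdots(p_n,J_n)$ define
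$$\nu(u)=\max_{t_i\in J_i}\ \frac{\ln\big\|e^{t_n\bar A_{p_n}}\cdots e^{t_1\bar A_{p_1}}\big\|}{t_1+\dots+t_n}.$$
For $n\ge N$ put
$$\lambda_\varepsilon(n)=\min\{\nu(u):u\text{ closed},\ |u|\le n\},\qquad \lambda_\varepsilon=\inf_n\lambda_\varepsilon(n).$$
If $W=\{0\}$, we set $\lambda_\varepsilon=-\infty$. Since $\nu$ is monotone and continuous in the windows, $\lambda_\varepsilon$ decreases to $\lambda_0$ as $\varepsilon\downarrow0$.

A word is *revealing* if the following holds for every choice of dwell times in its windows: a solution of $\dot x=A_\sigma x$ with $H_\sigma x=0$ throughout the word must start in $W$.

**Assumption 3.** There is a revealing word with windows of length $\varepsilon$.

Proposition 2 below shows that Assumption 3 holds for all small $\varepsilon$. All proofs are collected in Section 7.

## 4. Main results

### 4.1. The optimal rate

**Theorem 1.** *Let Assumption 1 hold, and let $A_p,H_p$ be real matrices with $W\ne\{0\}$. There is a constant $C$, depending only on the $\bar A_p$, $E(\mathcal P)$, $\delta$ and $\Delta$, such that for all $\varepsilon\in(0,\Delta-\delta]$ and $n\ge N$,*
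$$0\le\lambda_\varepsilon(n)-\lambda_\varepsilon\le C\Big(1+\ln\frac\Delta\varepsilon\Big)\,n^{-\frac{2}{N(N+3)}}. \tag{2}$$
*For rational data, $C$ can be computed. Hence there is an algorithm that, given rational data with $\varepsilon>0$ and a rational $\eta>0$, computes $\lambda_\varepsilon$ to within $\eta$ and finds a closed word $u$ with $\nu(u)\le\lambda_\varepsilon+\eta$.*

The right inequality in (2) turns a search over short words into a lower bound for all schedules. It also shows that, for a fixed system, the period needed to come within $\eta$ of the optimum is polynomial in $1/\eta$ and $\ln(\Delta/\varepsilon)$. For generic matrices $\bar A_p$ the exponent improves.

**Proposition 1.** *In Theorem 1, suppose that for each simple cycle of the graph, the matrices $\bar A_p$ on that cycle have no common nontrivial complex invariant subspace. Then (2) holds with $n^{-1}$ in place of $n^{-2/(N(N+3))}$.*

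### 4.2. Input/output-to-state stability and state-norm estimation

**Proposition 2.** *Let Assumption 1 hold. There is $\varepsilon_0>0$, computable for rational data, such that Assumption 3 holds for all $\varepsilon\le\varepsilon_0$. It holds for every $\varepsilon$ if some pair $(A_p,H_p)$ has unobservable subspace $W$, and in particular if there are no outputs.*

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent:*

1. *there is a stabilizing class with tolerance $\varepsilon$;*
2. *there is a class with tolerance $\varepsilon$ that has a state-norm estimator;*
3. *$\lambda_\varepsilon<0$.*

*If $0<a<-\lambda_\varepsilon$, there are a periodic schedule and $c>0$ such that the scalar system*
$$\dot z=-az+\|y\|+\max_p\|\varphi_p(y,v)\| \tag{3}$$
*satisfies*
$$\|x(t)\|\le ce^{-at}(\|x_0\|+|z_0|)+c|z(t)| \tag{4}$$
*for every signal that follows the schedule. If $a>\max\{0,-\lambda_\varepsilon\}$, no class with tolerance $\varepsilon$ is stabilizing, or has an estimator, with $\beta$ of the form $\beta(r,t)=cre^{-at}$.*

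The filter (3) has the form introduced in [1]. It uses neither the switching signal nor a clock.

**Corollary 1.** *Let Assumptions 1–3 hold, with rational data and $\varepsilon>0$. There is an algorithm that halts whenever $\lambda_\varepsilon\ne0$ and correctly reports whether a stabilizing class with tolerance $\varepsilon$ exists. If one exists, it returns a periodic schedule and an estimator (3). The rate $a$ can be made arbitrarily close to $-\lambda_\varepsilon$, or arbitrarily large if $W=\{0\}$.*

For general smooth subsystems, the same number governs local estimates with linear gains.

**Proposition 3.** *Let $f_p,h_p$ be continuously differentiable and vanish at the origin. Put $A_p=\partial_xf_p(0,0)$ and $H_p=\partial_xh_p(0)$, and let Assumptions 1 and 3 hold. If $0<a<-\lambda_\varepsilon$, there are a class with tolerance $\varepsilon$ and $c,\rho>0$ such that, for all signals in the class,*
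$$\|x(t)\|\le ce^{-at}\|x_0\|+c\int_0^te^{-a(t-s)}\big(\|v(s)\|+\|y(s)\|\big)\,ds$$
*whenever $\|x\|_{[0,t]}\le\rho$ and $\|v\|_{[0,t]}\le\rho$. If $a>\max\{0,-\lambda_\varepsilon\}$, there is no such class.*

### 4.3. The two excluded cases

**Theorem 3.** *Consider subsystems $\dot x=A_px$ with rational $36\times36$ matrices and no outputs. The matrices, their number and the strongly connected graph form the input.*

*(a) For $\delta=1$ and $\Delta=2$, no algorithm distinguishes $\lambda_0\le-1$ from $\lambda_0\ge1$.*

*(b) For any fixed $\delta$, $\Delta$ and $\varepsilon\in(0,\Delta-\delta]$, no algorithm decides whether $\lambda_\varepsilon<0$.*

**Remark 1.** By (a), the existence of a single stabilizing signal is undecidable even far from the marginal case. Since $\lambda_\varepsilon\downarrow\lambda_0$, so is the existence of a stabilizing class with some unspecified positive tolerance. The tolerance must therefore be part of the specification. By (b), the condition $\lambda_\varepsilon\ne0$ cannot be removed from Corollary 1. The reductions adapt standard encodings [6, 15] and the cancellation in [7, Example 1.1]. For undecidability under arbitrary switching in continuous time, see [16].

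## 5. A numerical example

Let $\mathcal P=\{1,2\}$, $E(\mathcal P)=\{(1,2),(2,1)\}$, $\delta=1$, $\Delta=2$, and
$$A_1=\begin{pmatrix}1&0&1\\0&-3&0\\0&0&1\end{pmatrix},\quad A_2=\begin{pmatrix}0&-1&0\\1&0&1\\0&0&1\end{pmatrix},\quad H_1=0,\quad H_2=\begin{pmatrix}0&0&1\end{pmatrix},$$
with any $\varphi_1,\varphi_2$ as in Assumption 2. The subspace $W=\{x_3=0\}$ is the unobservable subspace of $(A_2,H_2)$, so Assumption 3 holds for every $\varepsilon$. On $W$ the two flows are $D(t)=\operatorname{diag}(e^t,e^{-3t})$ and the rotation $R(s)$ by the angle $s$. Neither subsystem is IOSS, so the conditions of [3] do not apply.

Take $\varepsilon=0.15$, with windows $[1,1.15]$ for subsystem 1 and $[\frac\pi2-0.075,\frac\pi2+0.075]$ for subsystem 2. For dwell times in these windows,
$$\|R(s')D(t')R(s)D(t)\|\le|\cos s|\,e^{t+t'}+\max\{e^{t-3t'},e^{t'-3t}\}\le0.075\,e^{2.3}+e^{-1.85}<0.91 .$$
The four letters last less than $5.6$ units of time, so $\lambda_{0.15}<-0.016$. By Theorem 2, there is a stabilizing class with tolerance $0.15$ for which (3), with $a=0.016$, is an estimator.

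Now take $\varepsilon=0.5$. For every $x\in\mathbb R^2$, each window contains an $s$ such that the first coordinate of $R(s)x$ has modulus at least $\|x\|\sin0.25$. Each window also contains some $t\ge1.5$. With these choices,
$$\|D(t)R(s)x\|\ge e^{1.5}\sin(0.25)\,\|x\|\ge1.1\,\|x\|.$$
Repeating this along any schedule gives $\lambda_{0.5}\ge\frac14\ln1.1>0.02$. Hence no class with tolerance $0.5$ is stabilizing or has an estimator. Here the lower bound was found by hand. Theorem 1 guarantees that a finite search gives a positive lower bound whenever $\lambda_\varepsilon>0$.

## 6. Concluding remarks

A prescribed positive tolerance on the dwell times makes the optimal open-loop rate of a rational linear family computable. Under Assumptions 1–3, this settles the existence of stabilizing classes and of estimators except in the marginal case, which is undecidable.

Our constant and exponent are not optimized, and the exhaustive search is not meant as a practical method. We have not treated windows that adapt to past dwell times, tolerances for which Assumption 3 fails, or global IOSS beyond Assumption 2. It also remains open whether the exponent in (2) can be made independent of $N$.

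## 7. Proofs of our results

### 7.1. Conventions for Theorem 1

In Sections 7.1–7.3 we replace $\mathbb R^d$ by $W$, and write $A_p$ for $\bar A_p$ and $d$ for $\dim W$. Put $\bar a=\max_p\|A_p\|$, so that $|\nu(u)|\le\bar a$ for every word. Let $\varepsilon>0$ and $\Lambda=1+\ln(\Delta/\varepsilon)$.

Fix $\lambda\in[-\bar a,\bar a]$ and an integer $M\ge M_0$. The constant $M_0\ge2$ is chosen in Lemma 3. The letter $C$ denotes constants that may change from line to line. They depend only on the $A_p$, $E(\mathcal P)$, $\delta$ and $\Delta$, and never on $\varepsilon$, $\lambda$, $M$ or the words.

For $u=(p_1,J_1)\cdots(p_n,J_n)$ let
$$\mathcal M(u)=\big\{e^{t_n(A_{p_n}-\lambda I)}\cdots e^{t_1(A_{p_1}-\lambda I)}:t_i\in J_i\big\},\qquad\mathcal B(u)=\langle\mathcal M(u)\rangle .$$
Then $\mathcal M(uw)=\mathcal M(w)\mathcal M(u)$ and $\mathcal B(w)\mathcal B(u)\subseteq\mathcal B(uw)$. The largest norm in $\mathcal B(u)$ equals the largest norm in $\mathcal M(u)$.

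For nonempty $Q\subseteq\mathcal P$, let $\mathcal A_Q$ be the complex algebra generated by $I$ and the $A_p$, $p\in Q$. Let $\mathcal U_Q$ be its unit ball. Fix a basis $\mathcal X_Q$ of $\mathcal A_Q$ whose elements are products of fewer than $d^2$ generators. By Wedderburn's theorems [17],
$$\mathcal A_Q=\bigoplus_j\iota_j\big(\mathbb C^{d_j\times d_j}\big)\oplus\mathcal N_Q,$$
with at most $d$ values of $j$, where:

- $\mathcal N_Q$ is a two-sided ideal in which every product of $d$ elements is zero;
- the $\iota_j$ are injective, linear and multiplicative, and their images annihilate one another;
- the coordinate maps $\pi_j:\mathcal A_Q\to\mathbb C^{d_j\times d_j}$ are unital homomorphisms.

The idempotents $I_j=\iota_j(I)$ sum to $I$. We suppress the dependence of these objects on $Q$.

A word is *over $Q$* if all its indices lie in $Q$. For such a word, and for $\pi$ equal to some $\pi_j$ or to the identity map, put
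$$\gamma_\pi(u)=\ln\max_{\Phi\in\mathcal M(u)}\|\pi(\Phi)\|,\qquad\gamma^Q(u)=(\gamma_{\pi_j}(u))_j .$$
Since $\pi(e^{tA_p})=e^{t\pi(A_p)}$, we have $|\gamma_\pi(u)|\le C|u|$. Writing $\gamma=\gamma_{\rm id}$, we also have
$$\nu(u)\le\lambda\iff\gamma(u)\le0,\qquad\nu(u)\le\lambda+\frac{\max\{\gamma(u),0\}}{\delta|u|}. \tag{5}$$
Finally, for $L\ge M$ let
$$R_Q(L)=\operatorname{conv}\big\{\gamma^Q(w)/|w|:\ w\text{ over }Q,\ M\le|w|\le L\big\}.$$
These are the vectors of growth rates obtained by mixing words of bounded length. Their entries are at most $C$ in modulus.

### 7.2. Auxiliary results

Call a word over $Q$ *complete* if every element of $Q$ occurs in it, and *rich* if it is a concatenation of $d^2$ complete words. The first lemma is the only place where $\varepsilon>0$ is used.

**Lemma 1.** *(a) For a letter $u$ with index $p$, $\mathcal U_{\{p\}}\subseteq e^{C\Lambda}\mathcal B(u)$.*

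*(b) For a rich word $g$ over $Q$, $\mathcal U_Q\subseteq e^{C\Lambda|g|}\mathcal B(g)$.*

*Proof.* (a) Let the window be $[t,t+\varepsilon]$ and let $k=\dim\mathcal A_{\{p\}}\le d$. The matrix $D_h=(e^{hA_p}-I)/h$ lies in $\mathcal A_{\{p\}}$ and tends to $A_p$ as $h\to0$. So there is $h_0\in(0,1]$ such that, for $0<h\le h_0$, the powers $I,D_h,\dots,D_h^{k-1}$ form a basis in which the elements of $\mathcal U_{\{p\}}$ have coordinates bounded by $C$.

Take $h=\min\{h_0,\varepsilon/d\}$. Each of these powers is a linear combination of the matrices $e^{ihA_p}$, $0\le i<d$, with coefficients of total modulus at most $(2/h)^d\le e^{C\Lambda}$. Given $X\in\mathcal U_{\{p\}}$, expand $e^{-tA_p}X$ in this way and multiply by $e^{tA_p}$. All the times $t+ih$ lie in the window, and the scalars $e^{\lambda(t+ih)}$ are bounded by $C$. This proves (a).

(b) Let $X=A_{q_l}\cdots A_{q_1}\in\mathcal X_Q$. For each $i\le l$, select a letter with index $q_i$ in the $i$-th complete word of $g$. Apply (a) to $A_{q_i}$ at the selected letters and to $I$ at all other letters. Multiplying gives $X\in e^{C\Lambda|g|}\mathcal B(g)$. Finally, $\mathcal U_Q\subseteq C\langle\mathcal X_Q\rangle$. ∎

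The next lemma realizes a vector of rates by a word of any desired length.

**Lemma 2.** *Let $Q$ induce a strongly connected subgraph. Let $r\in R_Q(L)$, $p,q\in Q$, and let $m\ge0$ be real. There is a word $s$ over $Q$, with first index $p$ and last index $q$, such that $\big||s|-m\big|\le C(m/M+L)$ and*
$$\mathcal M(s)\subseteq e^{C(m/M+L)}\big\langle\{e^{mr_j}XI_jX':\ X,X'\in\mathcal X_Q,\ j\text{ arbitrary}\}\big\rangle .$$

*Proof.* By Carathéodory's theorem, $r=\sum_i\alpha_i\gamma^Q(w_i)/|w_i|$ with at most $d+1$ terms, where $\alpha_i>0$, $\sum\alpha_i=1$ and $M\le|w_i|\le L$. Place a copy of $w_i$ at every multiple of $|w_i|/\alpha_i$ in $(0,m]$. List the copies in order of position, breaking ties arbitrarily. There are $k\le m/M$ copies, and their total length lies between $m-(d+1)L$ and $m$.

Insert connecting words over $Q$, of at most $N$ letters, between the copies and at both ends. This gives a word $s$ from $p$ to $q$ of the required length, with $2k+1$ parts. Give the first connecting word position $0$, and each other one the position of the preceding copy. Denote the positions by $m_1\le\dots\le m_{2k+1}$, and put $m_0=0$ and $m_{2k+2}=m$.

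Choose $\Phi_l$ in the set $\mathcal M$ of the $l$-th part. For $l<l'$, the number of copies of $w_i$ strictly between places $l$ and $l'$ in the list differs from $\alpha_i(m_{l'}-m_l)/|w_i|$ by at most one. Hence
$$\|\pi_j(\Phi_{l'-1}\cdots\Phi_{l+1})\|\le\exp\big(r_j(m_{l'}-m_l)+C(k+L)\big). \tag{6}$$

Write $\Phi_l=\sum_j\iota_j\pi_j(\Phi_l)+R_l$, where $R_l\in\mathcal N_Q$ and $\|R_l\|\le e^{CL}$, and expand $\Phi_{2k+1}\cdots\Phi_1$. Terms with $d$ or more factors $R_l$ vanish. There remain at most $e^{C(k+1)}$ terms, each of the form
$$Z_hR_{l_h}\cdots Z_1R_{l_1}Z_0,\qquad Z_i=\iota_{j_i}\pi_{j_i}(\Phi_{l_{i+1}-1}\cdots\Phi_{l_i+1}),$$
with $h<d$ and $0=l_0<l_1<\dots<l_{h+1}=2k+2$.

For one such term, let $j$ be an element of $\{j_0,\dots,j_h\}$ with the largest $r_j$. By (6), the term has norm at most $\exp(mr_j+C(k+L))$. It lies in the two-sided ideal generated by $I_j$, which is spanned by the fixed finite set $\{XI_jX'\}$. So the term belongs to $e^{mr_j+C(k+L)}\langle\{XI_jX'\}\rangle$. Summing over the terms completes the proof. ∎

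**Definition 3.** An *$L$-factorization* of a word is a decomposition $u=s_1\cdots s_k$ in which each factor is of one of the following two types and carries a finite set of pairs $(\ell,Z)$.

- A single letter with index $p$ carries the pairs $(0,X)$, $X\in\mathcal X_{\{p\}}$.
- A *stretch* is a word $s$ whose set of indices $Q$ induces a strongly connected subgraph, together with a vector $r\in R_Q(L)$. It carries the pairs $(|s|r_j,\,XI_jX')$, for all $j$ and all $X,X'\in\mathcal X_Q$.

The factorization has *loss at most $\omega$* if there are $\omega_i\ge0$ with $\sum\omega_i\le\omega$ such that $e^\ell Z\in e^{\Lambda\omega_i}\mathcal B(s_i)$ for every pair $(\ell,Z)$ carried by $s_i$.

By Lemma 1(a), a single letter has loss at most $C$. When factorized words are concatenated, the numbers of factors and the losses add. An $L$-factorization is also an $L'$-factorization for $L'\ge L$.

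A word with few factors and small loss can be replaced by a short word that does almost as well.

**Lemma 3.** *Let $u$ be a word over $Q$ having an $L$-factorization with at most $k$ factors and loss at most $\omega$. Put $m=kLM$ and suppose $|u|\ge m$. Then there is a word $u'$ over $Q$, with $m/2\le|u'|\le2m$, that has the following property. If $\pi$ is one of the $\pi_j$ of $\mathcal A_Q$ or the identity, there is $Y\in\mathcal A_Q$ such that*
$$\|\pi(Y)\|=1,\qquad\|Y\|\le e^{Cm},\qquad\exp\Big(|u|\frac{\gamma_\pi(u')}{|u'|}\Big)Y\in e^{\Lambda\omega+C|u|/M}\,\mathcal B(u).$$

*Proof.* Let $\theta=m/|u|\le1$. Keep the single letters. Replace each stretch $s_i$ by the word of Lemma 2 with the same index set, vector $r$, first index and last index, and with $\theta|s_i|$ as the desired length. The result $u'$ is a word over $Q$. Since $kL=m/M$,
$$\big||u'|-m\big|\le Cm/M. \tag{7}$$
We fix $M_0$ so that the right side is at most $m/2$.

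Select one pair from each factor. Let $\ell$ be the sum of the selected numbers, and let $Z\in\mathcal A_Q$ be the product of the selected matrices, taken from right to left. For every selection,
$$|\ell|\le C|u|,\qquad\|Z\|\le e^{Ck},\qquad\|\pi(Z)\|\le e^{Ck},\qquad e^\ell Z\in e^{\Lambda\omega}\mathcal B(u).$$
The set $\mathcal M$ of a letter with index $p$ lies in $C\langle\mathcal X_{\{p\}}\rangle$. Together with Lemma 2, this gives
$$\mathcal M(u')\subseteq e^{Cm/M}\big\langle\{e^{\theta\ell}Z:\text{all selections}\}\big\rangle .$$
So for some selection, with $z=\ln\|\pi(Z)\|$,
$$\gamma_\pi(u')\le\theta\ell+z+Cm/M. \tag{8}$$

Since $\gamma_\pi(u')\ge-Cm$ and $\theta\ell\le Cm$, (8) gives $z\ge-Cm$. Thus $Y=e^{-z}Z$ has the first two properties.

Next, $z\le Ck\le Cm/M$ implies $z=\theta z+(1-\theta)z\le\theta z+Cm/M$. Using this, (7), (8) and $|\gamma_\pi(u')|\le C|u'|$, we obtain
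$$\frac{\gamma_\pi(u')}{|u'|}\le\frac{\gamma_\pi(u')}{m}+\frac CM\le\frac{\ell+z}{|u|}+\frac CM .$$
The third property follows because $e^{\ell+z}Y=e^\ell Z$. ∎

The next lemma produces stretches. Its essential feature is that $K$ enters the bound only once, however large $b$ is.

**Lemma 4.** *Let $s=g_0w_1g_1\cdots w_bg_b$ be a word over $Q$, with $b\ge1$ and every $g_i$ rich. Fix $j$ and $K\ge1$. Suppose that $Y_i\in\mathcal A_Q$ and $\ell_i\in\mathbb R$ satisfy*
$$\|\pi_j(Y_i)\|=1,\qquad\|Y_i\|\le e^K,\qquad e^{\ell_i}Y_i\in\mathcal B(w_i)\qquad(1\le i\le b).$$
*Then, for all $X,X'\in\mathcal X_Q$,*
$$e^{\ell_1+\dots+\ell_b}XI_jX'\in\exp\Big(C\Lambda\Big(K+\sum_i|g_i|\Big)\Big)\mathcal B(s).$$

*Proof.* Choose unit vectors $\xi_i,\zeta_i\in\mathbb C^{d_j}$ with $\zeta_i^*\pi_j(Y_i)\xi_i=1$. With $\mathbf e_l$ the standard basis vectors, put
$$Y_i'=\sum_{l=1}^{d_j}\iota_j(\mathbf e_l\zeta_i^*)\,Y_i\,\iota_j(\xi_i\mathbf e_l^*)\ \in\ C\langle\mathcal U_QY_i\mathcal U_Q\rangle .$$
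Then $\pi_j(Y_i')=I$ and $Y_i'=I_jY_i'I_j$. Hence $Y_i'=I_j+R_i$, with $R_i\in I_j\mathcal N_QI_j$ and $\|R_i\|\le e^{CK}$.

Products of $d$ of the $R_i$ vanish. Therefore
$$Y_b'\cdots Y_1'=I_j+R,\qquad R\in I_j\mathcal N_QI_j,\qquad\|R\|\le(b+1)^de^{CK}.$$
The matrix $S=I_j+\sum_{l=1}^{d-1}(-R)^l$ satisfies $S(I_j+R)=I_j$ and $\|S\|\le e^{C(K+b)}$. Since $\mathcal U_Q\mathcal U_Q\subseteq\mathcal U_Q$, it follows that
$$XI_jX'=XS\,Y_b'\cdots Y_1'\,X'\in e^{C(K+b)}\big\langle\mathcal U_QY_b\,\mathcal U_Q\cdots\mathcal U_QY_1\,\mathcal U_Q\big\rangle .$$
Apply Lemma 1(b) to the $b+1$ copies of $\mathcal U_Q$, using $g_b,\dots,g_0$, and note that $b\le\sum|g_i|$. ∎

We can now show that every word has a factorization whose size does not depend on its length.

**Lemma 5.** *For each $h\in\{1,\dots,N\}$ there is an integer constant $C_h\ge1$ with the following property. Put*
$$k_h=C_hM^{h-1},\qquad L_h=C_hM^{h(h+1)/2}.$$
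*Every word $u$ with at most $h$ distinct indices has an $L_h$-factorization with at most $k_h$ factors and loss at most $C_h(|u|/M+k_hL_h)$.*

*Proof.* We use induction on $h$. The graph has no loops, so for $h=1$ the word is a single letter. Let $h\ge2$. Taking $C_h\ge C_{h-1}$, we may assume that the index set $Q$ of $u$ has exactly $h$ elements.

*Step 1: cutting the word.* Repeatedly remove the shortest complete prefix of what remains of $u$. Each removed piece is a word with $h-1$ indices followed by one letter. The final remainder has at most $h-1$ indices. Group the pieces $d^2$ at a time. This writes $u$ as $T$ rich groups followed by one leftover group, which may be empty.

Any word $w$ made of at most $2M+2$ consecutive groups is a concatenation of at most $2d^2(2M+2)$ words with at most $h-1$ indices. Put $k'=2d^2(2M+2)k_{h-1}$ and $m=k'L_{h-1}M$. By the induction hypothesis, such a $w$ has an $L_{h-1}$-factorization with
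$$\text{at most }k'\text{ factors and loss at most }C(|w|+m)/M. \tag{9}$$
Note that
$$k'\le CM^{h-1},\qquad m\le CM^{h(h+1)/2}. \tag{10}$$
If $T\le2M+1$, then (9) applies to $u$ itself, and we are done.

Otherwise, sort the rich groups by their position modulo $M+1$. Each residue class has at least two members, and one class has total length at most $|u|/M$. Call its members $g_0,\dots,g_b$. Then
$$u=w_0\,s\,w_{b+1},\qquad s=g_0w_1g_1\cdots w_bg_b,\qquad\sum_i|g_i|\le|u|/M. \tag{11}$$
Each of $w_1,\dots,w_b$ consists of $M$ groups, and (9) applies to every nonempty $w_i$. Since $s$ contains two disjoint complete words, $Q$ induces a strongly connected subgraph. We shall make $s$ a single stretch.

*Step 2: shortening the inner words.* Let $1\le i\le b$. We claim that there are a word $w_i'$ over $Q$ with $M\le|w_i'|\le2m$, and matrices $Y_{ij}\in\mathcal A_Q$, such that for all $j$,
$$\|\pi_j(Y_{ij})\|=1,\qquad\|Y_{ij}\|\le e^{Cm},\qquad\exp\big(|w_i|(\rho_{ij}-C\Lambda/M)\big)Y_{ij}\in\mathcal B(w_i), \tag{12}$$
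where $\rho_{ij}=\gamma_{\pi_j}(w_i')/|w_i'|$.

If $|w_i|\ge m$, the loss in (9) is at most $C|w_i|/M$, and the claim follows from Lemma 3. If $|w_i|<m$, take $w_i'=w_i$ and $Y_{ij}=\Phi/\|\pi_j(\Phi)\|$, where $\Phi\in\mathcal M(w_i)$ maximizes $\|\pi_j(\Phi)\|$.

*Step 3: merging.* Define
$$r_j=\frac{\sum_{i=1}^b|w_i|\rho_{ij}}{\sum_{i=1}^b|w_i|}.$$
The word $w_i'$ does not depend on $j$, so $r\in R_Q(2m)$. By (11), $|s|r_j$ differs from $\sum_i|w_i|\rho_{ij}$ by at most $C|u|/M$. Lemma 4, applied to (12) with $K=Cm$, therefore gives
$$e^{|s|r_j}XI_jX'\in e^{C\Lambda(m+|u|/M)}\mathcal B(s)$$
for all $j,X,X'$. Thus $s$ is a stretch with loss at most $C(m+|u|/M)$.

Adjoin the factorizations (9) of $w_0$ and $w_{b+1}$. We obtain a $2m$-factorization of $u$ with at most $2k'+1$ factors and loss at most $C(m+|u|/M)$. By (10), this proves the lemma for a large enough $C_h$. ∎

### 7.3. Proofs of Theorem 1 and Proposition 1

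*Proof of Theorem 1.* The left inequality in (2) holds by definition. Let $u_0$ be any closed word and take $\lambda=\nu(u_0)$. Put
$$m=k_NL_NM=C_N^2M^{N(N+3)/2},$$
and let $u$ be a power of $u_0$ with $|u|\ge m$. By (5) and submultiplicativity of the norm, $\gamma(u)\le0$. So every element of $\mathcal B(u)$ has norm at most one.

By Lemma 5, $u$ has an $L_N$-factorization with at most $k_N$ factors and loss at most $C|u|/M$. Apply Lemma 3 with $Q=\mathcal P$ and $\pi$ the identity, and take norms. We obtain a word $u'$ with
$$M\le m/2\le|u'|\le2m,\qquad\gamma(u')\le C\Lambda|u'|/M.$$
Close $u'$ by adding at most $N$ letters. This increases $\gamma$ by at most $C$, so (5) gives
$$\lambda_\varepsilon(2m+N)\le\nu(u_0)+C\Lambda/M.$$
Neither $m$ nor $C$ depends on $u_0$. We may therefore replace $\nu(u_0)$ by its infimum $\lambda_\varepsilon$.

Given $n$, take the largest $M\ge M_0$ with $2m+N\le n$. Then $1/M\le Cn^{-2/(N(N+3))}$, which proves (2). If there is no such $M$, then $n\le C$, and (2) follows from $\lambda_\varepsilon(n)-\lambda_\varepsilon\le2\bar a$.

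Now let the data be rational. The subspace $W$ is found by linear algebra, and in a suitable orthonormal basis the $\bar A_p$ have algebraic entries. Wedderburn's theorems hold over the field of algebraic numbers, and a proposed decomposition is checked by finitely many exact computations. So the decompositions of the finitely many algebras $\mathcal A_Q$ can be found by search. The number $h_0$ in Lemma 1 is obtained from the exponential series.

Every constant above is bounded explicitly in terms of $d,N,\delta,\Delta,h_0$ and the norms of finitely many linear maps with algebraic entries. Thus $C$ is computable. Finally, the quotient defining $\nu$ has a computable Lipschitz constant on $[\delta,\Delta]^n$. A grid search therefore yields $\lambda_\varepsilon(n)$ and a near-minimizer to any accuracy, and (2) tells us which $n$ to use. ∎

*Proof of Proposition 1.* Let $D=(N+1)d^22^N$. Any $N+1$ consecutive letters contain a simple cycle. So a word $g$ of length $D$ contains $d^2$ disjoint simple cycles with the same index set $Q$. By Burnside's theorem, $\mathcal A_Q$ is the full matrix algebra. As in Lemma 1(b), its unit ball lies in $e^{C\Lambda}\mathcal B(g)$. Since $\max_{\|X\|\le1}\|\Phi'X\Phi\|=\|\Phi'\|\|\Phi\|$,
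$$\gamma(wgw')\ge\gamma(w)+\gamma(w')-C\Lambda \tag{13}$$
whenever $wgw'$ is a word.

Let $u_0$ be closed, $\lambda=\nu(u_0)$ and $n\ge2N$. Cut the schedule $u_0u_0\cdots$ as $w_1g_1w_2g_2\cdots$, with $|w_i|=n-N$ and $|g_i|=D$. The function $\gamma$ is bounded above on the prefixes of this schedule. So (13) forces $\gamma(w_i)\le C\Lambda+1$ for some $i$. Closing this $w_i$ and using (5) gives $\lambda_\varepsilon(n)\le\nu(u_0)+C\Lambda/n$. Take the infimum over $u_0$. For $n<2N$, use the bound $2\bar a$. ∎

### 7.4. Proofs of the results of Section 4.2

We return to the full state space. Let $\Phi_\sigma(t)$ be the transition matrix of $\dot x=A_\sigma x$.

*Proof of Proposition 2.* If $(A_p,H_p)$ has unobservable subspace $W$, every letter with index $p$ is revealing.

In general, consider finite admissible signals with dwell times in $(\delta,\Delta)$. Choose one for which the subspace $V$ of initial states with zero output has the least dimension. Let $\Phi$ be its transition matrix. No continuation can make $V$ smaller. Hence
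$$H_{p_k}e^{t_kA_{p_k}}\cdots e^{t_1A_{p_1}}\Phi V=\{0\}$$
for every admissible continuation $p_1,\dots,p_k$ and all $t_i\in(\delta,\Delta)$. By analyticity, this holds for all real $t_i$.

By Assumption 1, every sequence $q_1,\dots,q_l,q$ is a subsequence of a continuation that ends in $q$. Differentiating at $t_1=\dots=t_k=0$ gives $H_qA_{q_l}\cdots A_{q_1}\Phi V=\{0\}$. Thus $\Phi V\subseteq W$, and $V\subseteq W$ because $\Phi W=W$.

The observability Gramian of the chosen signal is therefore positive definite on $W^\perp$. By continuity, it remains so on a small cube of dwell times with rational corners. Let $\varepsilon_0$ be the side of this cube. Positive definiteness on a compact cube can be certified by evaluation on a fine grid with error bounds, so for rational data such a cube is found by search. Shrinking the windows keeps a word revealing. ∎

**Lemma 6.** *Let Assumptions 1 and 3 hold, and let $0<a<-\lambda_\varepsilon$. There are a periodic schedule and $c>0$ such that, for every signal that follows the schedule and every locally integrable $\phi$, the solutions of $\dot x=A_\sigma x+\phi$ satisfy*
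$$\|x(t)\|\le ce^{-at}\|x(0)\|+c\int_0^te^{-a(t-s)}\big(\|\phi(s)\|+\|H_{\sigma(s)}x(s)\|\big)\,ds. \tag{14}$$

*Proof.* Let $u_0$ be revealing. If $W=\{0\}$, let $w$ be any closed word that begins with $u_0$. Otherwise take a closed $u$ with $\nu(u)<-a$, join $u_0$ to $u^k$, and close the result to get $w$. For large $k$ we have $\nu(w)\le-a$. We use the schedule $ww\cdots$.

Consider one period $[0,T]$ and write $x(0)=x'+x''$, with $x'\in W$ and $x''\perp W$. We have $H_\sigma\Phi_\sigma x'\equiv0$ and $\|\Phi_\sigma(T)x'\|\le e^{-aT}\|x(0)\|$. The integral $\int_0^T\|H_\sigma\Phi_\sigma x''\|$ is continuous in $x''$ and in the dwell times, and it is positive for $x''\ne0$. By compactness it is at least $\|x''\|/c_1$, for some $c_1>0$.

Variation of constants now gives $\|x''\|\le c_2\int_0^T(\|\phi\|+\|H_\sigma x\|)$, and then
$$\|x(T)\|\le e^{-aT}\|x(0)\|+c_3\int_0^T\big(\|\phi\|+\|H_\sigma x\|\big).$$
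For $t\le T$ we also have $\|x(t)\|\le c_4\|x(0)\|+c_4\int_0^t\|\phi\|$. The constants are the same for every period, and a period lasts at most $|w|\Delta$. Iterating gives (14). ∎

*Proof of Theorem 2.* Let $0<a<-\lambda_\varepsilon$, and apply Lemma 6 with $\phi=\varphi_\sigma(y,v)$. The forcing term in (3) is locally Lipschitz and is bounded by a sum of class $\mathcal K_\infty$ functions of $\|v\|$ and $\|y\|$. So (3) is ISS, and (14) shows that the signals following the schedule form a stabilizing class. The integral in (14) is at most $z(t)-e^{-at}z_0$, which gives (4). Thus statement 3 implies statements 1 and 2.

For the converse and the last assertion we may assume $W\ne\{0\}$. Suppose statement 1 or 2 holds. Take $x_0\in W$, $v=0$ and, in the second case, $z_0=0$. Then $x(t)=\Phi_\sigma(t)x_0$ and $y\equiv0$. In the second case, ISS gives $z\equiv0$. Hence
$$\|\Phi_\sigma(t)|_W\|\le\beta(1,t) \tag{15}$$
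for all signals that follow some schedule.

Take a long prefix of that schedule and close it with at most $N$ letters. By (15), the resulting word has $\nu<0$, so $\lambda_\varepsilon<0$. If $\beta(1,t)=ce^{-at}$, letting the length of the prefix tend to infinity gives $\lambda_\varepsilon\le-a$. ∎

*Proof of Corollary 1.* Compute $W$. If $W=\{0\}$, a stabilizing class exists. Otherwise, use Theorem 1 with increasing accuracy until the sign of $\lambda_\varepsilon$ is known, and apply Theorem 2.

It remains to construct the schedule of Lemma 6. Theorem 1 supplies the word $u$. Being revealing is an open condition on the positions of the windows, so there is a revealing word with rational endpoints. It is found by the search in Proposition 2. A suitable power $k$ is found by testing $\nu(w)<-a$ numerically. ∎

*Proof of Proposition 3.* Choose $a<a'<-\lambda_\varepsilon$, and let $c$ be the constant of Lemma 6 for the rate $a'$. Put $\phi=f_\sigma(x,v)-A_\sigma x$. For small $\rho$ and $\|x\|,\|v\|\le\rho$,
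$$\|\phi\|+\|H_\sigma x\|\le\frac{a'-a}{c}\|x\|+c'(\|v\|+\|y\|)$$
for some $c'$. Let $U(t)$ be the right side of (14) for the rate $a'$. Then $\|x\|\le U$ and $\dot U\le-aU+cc'(\|v\|+\|y\|)$. Integrating gives the estimate.

Conversely, suppose the estimate holds on a class with tolerance $\varepsilon$. Fix $\sigma$, $t$ and $\xi\in W$, and take $v=0$ and $x_0=\theta\xi$. As $\theta\downarrow0$, we have $x/\theta\to\Phi_\sigma\xi$ and $y/\theta\to0$, uniformly on $[0,t]$. So (15) holds with $\beta(1,t)=ce^{-at}$, and $\lambda_\varepsilon\le-a$. ∎

### 7.5. Proof of Theorem 3

*Part (a).* We use the modified Post correspondence problem, which is undecidable [18]. An instance consists of pairs $(\alpha_i,\beta_i)$, $0\le i\le k$, of nonempty strings over the digits $\{1,2\}$. A solution is a sequence $i_1,\dots,i_l$ with $\alpha_0\alpha_{i_1}\cdots\alpha_{i_l}=\beta_0\beta_{i_1}\cdots\beta_{i_l}$. We may assume $\alpha_0\ne\beta_0$.

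Let $[\alpha]$ be the value of a string in base 3. Define $G_i\in SL_4(\mathbb Q)$ by
$$G_ix=\big(3^{|\alpha_i|}x_1+[\alpha_i]x_3,\ 3^{|\beta_i|}x_2+[\beta_i]x_3,\ x_3,\ 3^{-|\alpha_i|-|\beta_i|}x_4\big).$$
After a product of the $G_i$ is applied to $([\alpha_0],[\beta_0],1,0)$, the difference $x_1-x_2$ is an integer. It is zero exactly when the product corresponds to a solution. Write each $G_i$ as a product of elementary matrices $I+qE_{ab}=e^{qE_{ab}}$, where $q\in\mathbb Q$, $a\ne b$, and $E_{ab}$ is a matrix unit.

*The graph.* For each $i$, build a directed path with two consecutive vertices for each elementary factor of $G_i$, in the order in which the factors are applied. Label these two vertices by the $6\times6$ matrices $F=qE_{ab}+2E_{65}$ and $F=-E_{65}$. Add two further vertices $1,2$, joined in both directions. Allow switches from vertex $1$, and from the end of each path, to the start of each path. Also allow switches from the end of each path to vertex $1$. The graph is strongly connected.

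*Enforcing exact timing.* Let $\xi=([\alpha_0],[\beta_0],1,0,1,0)^\top$. Starting from $\xi$, follow $\dot x=Fx$ along a sequence of whole paths. Suppose it has $n\ge1$ pairs of vertices, with dwell times $t_l,t_l'\in[1,2]$. At the end,
$$x_6=\sum_l(2t_l-t_l')\ge2\sum_l(t_l-1).$$
Moreover, $x_1-x_2$ differs from its integer value at $t_1=\dots=t_n=1$ by at most $K_0^n\sum_l(t_l-1)$, for a computable $K_0\ge1$. If there is no solution, then $1\le|x_1-x_2|+K_0^nx_6$, and so
$$(x_1-x_2)^2+x_6^2\ge(1+K_0^{2n})^{-1}. \tag{16}$$
If there is a solution, the left side of (16) vanishes for the corresponding paths with $t_l=1$ and $t_l'=2$.

*The subsystems.* The state space is $\mathbb R^{6\times6}$. Let $\psi$ be a rational linear functional with
$$\psi(xx^\top)=\frac{(x_1-x_2)^2+x_6^2}{([\alpha_0]-[\beta_0])^2}.$$
Then $\Pi(X)=\psi(X)\xi\xi^\top$ is a projection. Vertices $1$ and $2$ get the generator $4\Pi-3I$. A vertex labelled $F$ gets the generator $X\mapsto FX+XF^\top+KX$.

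By (16), we can compute an integer $K$ such that, if there is no solution,
$$\psi\big(\Psi(\xi\xi^\top)\big)\ge e^T \tag{17}$$
for the transition map $\Psi$ of every sequence of whole paths of duration $T$. This includes the empty sequence, for which equality holds.

*If there is no solution.* The flow at vertices $1$ and $2$ is
$$e^{t(4\Pi-3I)}=e^t\big(e^{-4t}I+(1-e^{-4t})\Pi\big)=e^t\Pi+e^{-3t}(I-\Pi). \tag{18}$$
After a cyclic shift, any closed word consists of whole paths and of letters with index $1$ or $2$. Let $\Phi$ be its transition map and $T$ its duration. Expand $\Phi^l$ using the convex combination in (18), and apply (17) to each sequence of paths between projections. This gives $\psi(\Phi^l(\xi\xi^\top))\ge e^{lT}$ for all $l$. So $\Phi$ has spectral radius at least $e^T$. Cyclic shifts preserve the spectral radius, and hence $\lambda_0\ge1$.

*If there is a solution.* Some sequence of paths has $\Pi\Psi\Pi=0$. Precede and follow it by alternating between vertices $1$ and $2$ for a total time $t$ each, and close the word. By (18), the norm of the transition map is $O(e^{-2t})$, while the duration is $2t+O(1)$. Hence $\lambda_0\le-1$.

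*Part (b).* It is undecidable whether some product of given $3\times3$ integer matrices $D_1,\dots,D_k$ is zero [15]. On $\mathbb R^3\times\mathbb R^3$ define the projections
$$G_0(x,x')=(x',x'),\qquad G_i(x,x')=(x,D_ix)\quad(1\le i\le k).$$
If $D_{i_l}\cdots D_{i_1}=0$, then $G_0G_{i_l}\cdots G_0G_{i_1}=0$. Conversely, every product of the $G_i$ maps $(x,x)$ to $(Dx,D'x)$, where $D$ and $D'$ are possibly empty products of the $D_i$. So the $G_i$ have a zero product if and only if the $D_i$ do.

On $\mathbb R^{6\times6}$ let $\Pi_i(X)=G_iXG_i^\top$. For each $i$ take two subsystems with generator $\Pi_i-I$, and allow all switches. Their flows are $e^{-t}I+(1-e^{-t})\Pi_i$.

Suppose there is no zero product. For every transition map $\Phi$, the number $\operatorname{tr}\Phi(I)$ is a convex combination of squared Frobenius norms of nonzero integer matrices. It is therefore at least one. Applying this to the powers of a closed word gives $\lambda_\varepsilon\ge0$.

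Suppose there is a zero product. Alternating for long enough between the two copies of subsystem $i$ makes the transition map as close to $\Pi_i$ as we wish, uniformly in the dwell times. Concatenate such runs according to the zero product, and close the word. For long enough runs, all its transition maps have norm below $1/2$. Hence $\lambda_\varepsilon<0$. ∎
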